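# On the Role of the Decision Set in Online Learning with Temporal Feedback Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret bounds for online learning with delays, batches or bounded recall are a product of two factors, one for the feedback pattern and one for the set of actions. It has remained open whether the minimax regret splits in this way on an arbitrary temporal feedback graph. We show that it does not, by determining exactly when one online linear optimization problem is no harder than another. Let $X$ be a polytope and $Y$ a compact convex set. The minimax regret over $Y$ is at most a constant times that over $X$, on every graph, if and only if $Y$ is a limit of Minkowski sums of affine images of faces of $X$. Otherwise, for arbitrarily small $\rho$, there are acyclic graphs on which the regret per round is $\Omega(\rho)$ over $Y$ and $O(\rho^2)$ over $X$. Two consequences follow. First, for every $K\ge2$, learning with $K+1$ experts can be harder than learning with $K$ experts by an unbounded factor, so no graph parameter gives the order of the regret for two different values of $K$. Second, the decision sets that are as easy as two experts on every graph are exactly the zonoids.

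## 1 Introduction

Prediction with expert advice is a basic model of sequential decision making. When the learner sees the whole past, the minimax regret with $K$ experts over a long horizon $T$ has order $\sqrt{T\log K}$ (Cesa-Bianchi & Lugosi, 2006). For fixed $K$, two experts therefore determine the rate.

Many learners see only part of the past, because feedback is late, is batched, or falls outside a context window. Gatmiry & Schneider (2024) describe all such restrictions by a *temporal feedback graph* $G$, with an edge from $s$ to $t$ when the decision in round $t$ may use the outcome of round $s$. They prove a regret bound $O(\mathsf{UB}(G)\sqrt{\log K})$, where $\mathsf{UB}(G)$ is the value of a convex program, and ask whether it is always optimal. Li & Li (2026) showed that $\mathsf{UB}(G)$ can overestimate the regret by an unbounded factor. This leaves open whether some other graph parameter could take its place.

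There is a natural reason to expect one. A learner for $K$ experts can be assembled from a tournament of two-expert learners. However, in round $t$ the top of the tournament needs the actions that the lower learners took in each visible round $s$, and those actions depend on the rounds visible from $s$. The reduction thus uses paths of $G$, whereas the learner may only use edges. This leads to the following question:

> *When is one decision set no harder to learn than another, on every feedback graph?*

We answer it for every polytope $X$ and every compact convex set $Y$ compared with it. A few operations on decision sets can be simulated along edges alone: affine images, Minkowski sums, limits and passage to a face. We prove that every comparison not obtained from these operations fails on some graph.

**Table 1.** Worst-case ratio of minimax regrets over graphs of in-degree at most $m$.

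| Comparison | Ratio | Result |
|---|---|---|
| $Y$ generated by the faces of $X$, against $X$ | $O(1)$ | Theorem 4.1 |
| Any other $Y$, against $X$ | $m^{\Theta(1)}$ | Theorem 4.2, Corollary 4.3 |
| $K+1$ experts against $K$ experts | $m^{\Theta(1)}$ | Corollary 4.4 |
| Cube, Euclidean ball or permutahedron against two experts | $\Theta(1)$ | Corollary 4.5 |

**The paper makes three contributions:**

- We characterize regret comparisons that hold on all feedback graphs by a condition from convex geometry. When the condition fails, the gap is polynomial in the in-degree (Table 1).
- We show that the expert problems form a strict hierarchy. This rules out every formula for the minimax regret of the form $\Theta(f(K)\Psi(G))$, whatever the function $f$ and the graph parameter $\Psi$.
- We identify the lowest level of the hierarchy with the zonoids.

## 2 Related Work

**Online learning with restricted histories.** Delays were studied by Weinberger & Ordentlich (2002) and Quanrud & Khashabi (2015), among others. Gatmiry & Schneider (2024) introduced general temporal feedback graphs. On transitive graphs, which include delays and batches, they match their upper bound with a two-expert lower bound $\Omega(\mathsf{UB}(G))$. On those graphs, $K$ experts therefore cost at most $O(\sqrt{\log K})$ times as much as two. Li & Li (2026) show that reversing all edges can change the two-expert regret from linear to sublinear. They compare different graphs for the same problem. We compare different problems on the same graph. To our knowledge, no unbounded gap between two fixed numbers of experts was known.

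**Comparison of decision problems and proof tools.** Blackwell (1953) compares statistical experiments through decision problems with a given number of actions, a static relative of our question. In our setting, the observations and the payoffs are the same adversarial sequence. Zonoids and Minkowski sums are treated by Bolker (1969) and Schneider (2014). Our construction borrows three ideas. Planting a labeling in one coordinate of a product space comes from long-code tests (Bellare et al., 1998). Smoothing a best response by noise follows Kalai & Vempala (2005). Predicting a time window from the preceding one, at a random scale, comes from Drucker (2013) and Qiao & Valiant (2019).

## 3 Problem Setup

**Notation.** We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ denotes the Euclidean, $L^2$ or operator norm. A *decision set* is a nonempty compact convex set $X\subset\mathbb R^d$. Its support function is $h_X(g)=\max_{x\in X}\langle x,g\rangle$, and a maximizer is a *best response* to $g$. The constants $c,C>0$ depend only on the decision sets and may change from line to line.

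### 3.1 Regret on a Temporal Feedback Graph

A graph $G$ on $T$ rounds is given by sets $S_t\subseteq[t-1]$ known to the learner. Its in-degree is $\max_t|S_t|$. The adversary fixes gains $g_1,\dots,g_T\in[-1,1]^d$. In round $t$, the learner plays a point $x_t\in X$ that is a function of $(g_s)_{s\in S_t}$. The minimax regret is

$$R_X(G)=\inf_{x_1,\dots,x_T}\ \sup_{g_1,\dots,g_T}\Big[h_X\Big(\sum_t g_t\Big)-\sum_t\langle x_t,g_t\rangle\Big].$$

Randomization does not lower the expected regret, since the learner can play its mean action. For the probability simplex $\Delta_K\subset\mathbb R^K$ we write $R_K=R_{\Delta_K}$. This is twice the minimax regret for $K$ experts with losses in $[0,1]$.

### 3.2 Sets Generated by a Polytope

From now on, $X\subset\mathbb R^d$ is a polytope with more than one point, and $Y\subset\mathbb R^{d'}$ is any decision set. Faces are nonempty, and $X$ counts as a face of itself.

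**Definition 3.1 (Generated set).** We write $Y\preceq X$ if $Y$ is a Hausdorff limit of sets

$$v+A_1\Phi_1+\dots+A_r\Phi_r,$$

where $r$ is arbitrary, $v\in\mathbb R^{d'}$, the $\Phi_i$ are faces of $X$, and the $A_i:\mathbb R^d\to\mathbb R^{d'}$ are linear.

For example, $Y\preceq\Delta_K$ means that $Y$ is a limit of Minkowski sums of polytopes with at most $K$ vertices each. For $K=2$, these sets are the *zonoids*.

## 4 Main Results

### 4.1 Decision Sets: An Exact Comparison

Our first result says that a generated set is never substantially harder than the polytope that generates it.

**Theorem 4.1.** *If $Y\preceq X$, there is a constant $C$ such that $R_Y(G)\le C\,R_X(G)$ for every graph $G$.*

The main result is the converse.

**Theorem 4.2.** *If $Y\not\preceq X$, there are constants $c,C,q_0>0$ with the following property. For every integer $q\ge q_0$, some graph $G$ with $T$ rounds and in-degree at most $q^{10}$ satisfies*

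$$R_Y(G)\ge \frac{cT}{q}\qquad\text{and}\qquad R_X(G)\le\frac{CT}{q^2}.$$

Gatmiry & Schneider (2024) also allow a round to see later rounds. The characterization holds in that model too, since the proof of Theorem 4.1 does not use the order of the rounds.

The two theorems leave no intermediate behavior between a bounded and a polynomial dependence on the in-degree.

**Corollary 4.3.** *Let $\Gamma(m)$ be the supremum of $R_Y(G)/R_X(G)$ over graphs of in-degree at most $m$. If $Y\preceq X$, then $\Gamma$ is bounded. Otherwise, $c\,m^{1/10}\le\Gamma(m)\le C\,m^{1/2}$ for all large $m$.*

### 4.2 Experts: A Strict Hierarchy

We next apply the characterization to simplices.

**Corollary 4.4.** *For every $K\ge2$, we have $\Delta_{K+1}\not\preceq\Delta_K$. Hence*

$$\sup_G\frac{R_{K+1}(G)}{R_K(G)}=\infty .$$

**No single graph parameter suffices.** Suppose that both $R_K$ and $R_{K'}$ were within constant factors of a parameter $\Psi(G)$, where $2\le K<K'$. Since $R_{K+1}\le C R_{K'}$ by Theorem 4.1, this would contradict Corollary 4.4. The bound $O(\mathsf{UB}(G)\sqrt{\log K})$ therefore cannot be made tight by replacing either or both of its factors.

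**Corollary 4.5.** *Let $Y$ have more than one point. Then $R_2(G)\le C\,R_Y(G)$ for every $G$. A reverse bound $R_Y(G)\le C\,R_2(G)$ holds for every $G$ if and only if $Y$ is a zonoid.*

**The shape of the set decides.** The cube and the permutahedron are sums of segments. In each fixed dimension, they are as easy as two experts, while a triangle is not. In dimension at least three, the $\ell_p$ ball is a zonoid exactly when $2\le p\le\infty$ (Bolker, 1969; Dor, 1976). The comparison with two experts thus has a sharp threshold at $p=2$.

### 4.3 The Mechanism Behind the Separation

The proof of Theorem 4.2 starts from a finite family of signals $W_j$ and distortions $F_j$. On average, the distortions never hurt a best response in $X$, under any affine encoding of the signals. They do hurt best responses in $Y$.

**Lemma 4.6.** *If $Y\not\preceq X$, there are vectors $W_j,F_j\in\mathbb R^{d'}$, $j\in[N]$, with $\sum_jW_j=\sum_jF_j=0$ and the following properties.*

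*(a) Let $a\in\mathbb R^d$, let $A:\mathbb R^{d'}\to\mathbb R^d$ be linear, and let each $x_j$ be a vertex of $X$ that is a best response to $a+AW_j$. Then $\sum_j\langle x_j,AF_j\rangle\ge0$.*

*(b) If each $y_j\in Y$ is a best response to $W_j$, then $\sum_j\langle y_j,2W_j+F_j\rangle<0$.*

We encode these vectors in two Markov kernels. Put $U_j=W_j+F_j$, and take $\rho\in(0,1)$ with $\rho(\|W_j\|_1+\|U_j\|_1)\le1$ for all $j$. For $\|w\|_1\le1$, let

$$B_w(\varphi)=2^{-d'}\big(1+\langle w,\varphi\rangle\big),\qquad \varphi\in\{\pm1\}^{d'}.$$

This probability distribution has mean $w$ and is affine in $w$. Define the *centers* and the *labels* by

$$Z=\{0,1\}\times[N],\qquad \Xi=\{\star\}\ \sqcup\ [N]\ \sqcup\ \big(\{0,1\}\times\{\pm1\}^{d'}\big).$$

The kernels $P$ and $Q$ from $Z$ to $\Xi$ have the following nonzero probabilities.

| | label $\star$ | label $j$ | label $(0,\varphi)$ | label $(1,\varphi)$ |
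|---|---|---|---|---|
| $P$ from $(0,j)$ | $2/3$ | | $B_{\rho W_j}(\varphi)/3$ | |
| $Q$ from $(0,j)$ | $2/3$ | | $B_{\rho U_j}(\varphi)/3$ | |
| $P$ and $Q$ from $(1,j)$ | $1/3$ | $1/3$ | | $B_{\rho U_j}(\varphi)/3$ |

Let $\pi$ be uniform on $Z$. Since $\sum_jW_j=\sum_jU_j=0$, both kernels send $\pi$ to the same distribution $\mu$, where

$$\mu(\star)=\tfrac12,\qquad \mu(j)=\tfrac1{6N},\qquad \mu(0,\varphi)=\mu(1,\varphi)=\tfrac16\,2^{-d'}.$$

Kernels act on functions by $(Pf)(z)=\sum_\xi P(\xi\mid z)f(\xi)$.

Fix a measurable rule $\mathrm{br}$ that selects a best-response vertex of $X$. Its smoothed version is

$$\beta(w)=\mathbb E\,\mathrm{br}(w+\rho^2\zeta),\qquad \zeta\sim\mathcal N(0,I_d).$$

In our graph, each round carries $n$ labels. It observes rounds sampled through $P^{\otimes n}$, while its own gain is linked to the same center through $Q^{\otimes n}$. The kernels differ by $O(\rho)$ in every coordinate. Nevertheless, the mismatch costs a learner over $X$ only $O(\rho^2)$, uniformly in $n$.

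**Lemma 4.7.** *For every $n$ and every $f:\Xi^n\to[-1,1]^d$,*

$$\mathbb E_{z\sim\pi^n}\big\langle\beta(P^{\otimes n}f(z)),\,Q^{\otimes n}f(z)\big\rangle\ \ge\ h_X(\mathbb E_{\mu^n}f)-C\rho^2 .$$

**Why a learner over $Y$ fails.** Uniformity in $n$ lets us use so many coordinates that the adversary can hide in one of them. Rounds labeled $(0,\varphi)$ and $(1,\varphi)$ in that coordinate receive opposite gains, but their observations have nearly the same law, so their payoffs cancel. Rounds labeled $j$ cannot distinguish their observations from an i.i.d. sequence with mean proportional to $W_j$. If they do not best respond to $W_j$, they lose on that i.i.d. sequence. If they do, they lose by Lemma 4.6(b).

## 5 Conclusion

We characterized the decision sets whose regret is controlled by that of a given polytope on every temporal feedback graph. The characterization separates every number of experts from the next and identifies the zonoids as the easiest nontrivial sets.

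Three questions remain. Our gaps are polynomial in the in-degree, but the graphs are long: in terms of the horizon, the proof gives a ratio of only $\Omega((\log\log T)^{1/10})$. We do not know whether a power of $T$ is possible. We also do not know whether $K$ experts can have sublinear regret on a family of graphs where $K+1$ experts have linear regret. Finally, the characterization assumes that the reference set $X$ is a polytope, and it is open for general convex $X$.

## A Proof of Theorem 4.1

### A.1 Auxiliary results

We fix $G$ and omit it from the notation.

**Lemma A.1.** *Let $M,M'\subset\mathbb R^k$ be decision sets.*

*(a) $R_{M+v}=R_M$ for every $v$, and $R_{M+M'}\le R_M+R_{M'}$.*

*(b) $R_{AM}\le\sqrt{k'}\,\|A\|\,R_M$ for every linear $A:\mathbb R^k\to\mathbb R^{k'}$.*

*(c) $|R_M-R_{M'}|\le2\sqrt k\,T\,d_H(M,M')$, where $d_H$ is the Hausdorff distance.*

*(d) $R_\Phi\le C R_X$ for every face $\Phi$ of $X$.*

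*Proof.* For (a), translate or add the actions. For (b), assume $A\ne0$, give the learner for $M$ the gains $A^\top g_t/(\sqrt{k'}\|A\|)$, and play $Ax_t$. For (c), replace each action by its nearest point in the other set. The payoff and the benchmark each change by at most $\sqrt k\,T\,d_H(M,M')$.

For (d), translate so that $0\in\Phi$. Choose $a$ such that $\langle x,a\rangle\le0$ on $X$, with equality exactly on $\Phi$. After scaling $a$, we have

$$\sqrt d\,\operatorname{dist}(x,\Phi)\le-\langle x,a\rangle$$

at every vertex of $X$, and hence on all of $X$ by convexity. Give the learner for $X$ the gains $(a+g_t)/(1+\|a\|_\infty)$, and play the point $x'_t\in\Phi$ nearest to its action $x_t$. Then

$$\langle x'_t,g_t\rangle\ge\langle x_t,a+g_t\rangle,\qquad h_\Phi\Big(\sum_tg_t\Big)\le h_X\Big(\sum_t(a+g_t)\Big).$$

Thus $R_\Phi\le(1+\|a\|_\infty)R_X$. There are finitely many faces, so one constant serves for all. ∎

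### A.2 Proof of Theorem 4.1

Let $M=v+\sum_iA_i\Phi_i$. Faces that are points can be absorbed into $v$. After a translation, also absorbed into $v$, each remaining face contains a ball of radius $r_0>0$ about the origin within its linear span. Here $r_0$ depends only on $X$. We may assume that $A_i$ vanishes on the orthogonal complement of that span. Then $\operatorname{diam}(A_i\Phi_i)\ge2r_0\|A_i\|$.

Let $e_k$ be the standard basis vectors, and set $\operatorname{wid}(M)=\sum_k(h_M(e_k)+h_M(-e_k))$. This functional is continuous, is additive under Minkowski sums, and is at least the diameter. Hence $\sum_i\|A_i\|\le\operatorname{wid}(M)/(2r_0)$. Parts (a), (b) and (d) of Lemma A.1 give

$$R_M\le C\operatorname{wid}(M)\,R_X,$$

with $C$ independent of the number of summands. Let $M\to Y$ and apply part (c). ∎

## B Proof of Theorem 4.2

We use Lemmas 4.6 and 4.7, proved in Appendices D and E, with $\rho=1/q$. The integer $n$ will be chosen last. No constant depends on $q$ or $n$.

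### B.1 The graph

Take a complete ordered tree of arity $q^2$ and depth $q^4$. Each leaf is a block of $(6N2^{d'})^n$ consecutive rounds, and the blocks are played from left to right. Give each round $t$ a *type* $\tau_t\in\Xi^n$, so that each type $\tau$ occupies exactly a fraction $\mu^n(\tau)$ of every block. For a non-root node $v$, let $v^-$ be its preceding sibling in cyclic order.

Each round $t$ makes $q^4$ *probes*. All probes are independent, and each proceeds as follows.

1. Choose $v$ uniformly among the non-root nodes on the path from the root to the block of $t$. If $v$ is a first child, the probe is empty and stops.
2. Draw $z\in Z^n$ from its conditional law given $\tau=\tau_t$, under the joint law $z\sim\pi^n$, $\tau\sim Q^{\otimes n}(\cdot\mid z)$.
3. Repeat $q^6$ times independently: draw a type from $P^{\otimes n}(\cdot\mid z)$, and sample a uniformly random round of that type below $v^-$.

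Let $S_t$ consist of all rounds sampled by the probes of $t$. They all precede $t$, and $|S_t|\le m:=q^{10}$.

### B.2 A learner over $X$

**Lemma B.1.** *For every $n$, with probability at least $3/4$, $R_X(G)\le C\rho^2T$.*

*Proof.* It suffices to treat gains in $\{\pm1\}^d$. For general gains, round all coordinates independently to signs with the same means, and let round $t$ play its expected action under this rounding. Since $t\notin S_t$, the resulting payoff equals the expected payoff on the rounded sequence. The benchmark is at most the expected rounded benchmark by convexity.

A nonempty probe outputs $\beta$ applied to the mean of its $q^6$ sampled gains. An empty probe outputs a fixed point of $X$. The action $x_t$ is the average of the $q^4$ outputs.

Fix a gain sequence, with mean $\bar g$. We first bound the expected payoff over the random graph. For a node $v$, let $f_v(\tau)$ be the mean gain of the rounds of type $\tau$ below $v$.

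Consider one probe of a uniformly random round $t$. Its node $v$ is uniform within a uniformly chosen positive depth, and $\tau_t\sim\mu^n$ is independent of $v$. The law of the output depends on $t$ only through $(v,\tau_t)$, and $\mathbb E[g_t\mid v,\tau_t]=f_v(\tau_t)$. For a nonempty probe, the output and $g_t$ are independent given $(v,z)$, and

$$\mathbb E[g_t\mid v,z]=Q^{\otimes n}f_v(z).$$

Given $(v,z)$, the sampled gains are i.i.d. with mean $P^{\otimes n}f_{v^-}(z)$. Differentiating the Gaussian density shows that the second derivatives of $\beta$ are bounded by $C\rho^{-4}$. By Taylor's theorem, the expected output is within $C\rho^{-4}/q^6=C\rho^2$ of $\beta(P^{\otimes n}f_{v^-}(z))$. A probe is empty with probability $\rho^2$. Therefore

$$\frac1T\,\mathbb E\sum_t\langle x_t,g_t\rangle\ \ge\ \mathbb E_v\,\mathbb E_{z\sim\pi^n}\big\langle\beta(P^{\otimes n}f_{v^-}(z)),\,Q^{\otimes n}f_v(z)\big\rangle-C\rho^2.\tag{1}$$

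Along a uniformly random path from the root to a leaf, $f_v$ is a martingale in $L^2(\mu^n;\mathbb R^d)$ with squared norm at most $d$. Its $q^4$ increments are orthogonal, so

$$\mathbb E_v\|f_v-f_{\operatorname{parent}(v)}\|^2\le d\rho^4 .$$

The node $v^-$ has the same parent and the same law as $v$. Hence $\mathbb E_v\|f_v-f_{v^-}\|\le2\sqrt d\,\rho^2$. Since $Q^{\otimes n}$ is an $L^2$ contraction and $\beta$ is bounded, we may replace $f_v$ by $f_{v^-}$ in (1) at a cost of $C\rho^2$. Lemma 4.7 and Jensen's inequality then give

$$\frac1T\,\mathbb E\sum_t\langle x_t,g_t\rangle\ \ge\ \mathbb E_v\,h_X(\mathbb E_{\mu^n}f_{v^-})-C\rho^2\ \ge\ h_X(\bar g)-C\rho^2 .$$

The total payoff is a sum of $Tq^4$ independent terms, one for each probe, each bounded by $C/q^4$ in absolute value. By Hoeffding's inequality, it falls more than $uT$ below its mean with probability at most $\exp(-cu^2q^4T)$. For $u=C'\rho^2$ with $C'$ large enough, this is at most $2^{-dT}/4$. A union bound over the $2^{dT}$ gain sequences completes the proof. ∎

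### B.3 An adversary against $Y$

**Lemma B.2.** *For some $n=2^{O(m)}$, with probability at least $3/4$, $R_Y(G)\ge(c\rho-C\rho^2)T$.*

*Proof.* **Two kinds of gain sequences.** Attach to each label $\xi$ a distribution $\kappa_\xi$ on $\{\pm1\}^{d'}$:

$$\kappa_\star=B_0,\qquad \kappa_j=B_{\rho(W_j+U_j)},\qquad \kappa_{(0,\varphi)}=\delta_\varphi,\qquad \kappa_{(1,\varphi)}=\delta_{-\varphi}.$$

Let $\psi(\xi)$ be the mean of $\kappa_\xi$. Then $\mathbb E_\mu\psi=0$. Since $B_w$ is affine in $w$,

$$\tfrac23B_0+\tfrac13B_{\rho W_j}=B_{\rho W_j/3}=\tfrac13\big(B_0+B_{\rho(W_j+U_j)}+B_{-\rho U_j}\big).$$

In other words, for both $i=0$ and $i=1$,

$$\sum_\xi P(\xi\mid(i,j))\,\kappa_\xi=B_{\rho W_j/3}.\tag{2}$$

The *$j$-th null sequence* has i.i.d. gains with law $B_{\rho W_j/3}$. The *planted sequence* chooses $\omega\in[n]$ uniformly and then draws $g_t\sim\kappa_{\tau_t(\omega)}$ independently over $t$.

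**What a round observes.** Let $s_1,\dots,s_k$, with $k\le m$, list the samples of round $t$ in order. Define

$$\widehat I_t=\frac1n\sum_{\omega=1}^n\delta_{\tau_t(\omega)}\otimes\kappa_{\tau_{s_1}(\omega)}\otimes\dots\otimes\kappa_{\tau_{s_k}(\omega)} .$$

If the samples are distinct, this is the joint law of the label $\tau_t(\omega)$ and the observed gains under the planted sequence.

Define an ideal law $I_t$ on the same set as follows. Draw $\xi\sim\mu$. Independently for each nonempty probe, draw a center $(i,j)$ with probability proportional to $Q(\xi\mid(i,j))$, and then draw $q^6$ i.i.d. gains from $B_{\rho W_j/3}$.

Choose $t$ uniformly, and condition on its block and on the nodes chosen by its probes. Over the remaining randomness of $t$ and of the graph, the $n$ summands of $\widehat I_t$ are i.i.d. probability vectors. By (2), their mean is $I_t$. An entry of $\widehat I_t$ with mean $p$ has variance at most $p/n$, so Cauchy–Schwarz gives

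$$\mathbb E\|\widehat I_t-I_t\|_1\le\sqrt{|\Xi|\,2^{d'm}/n}.$$

Given the centers, the sampled types are independent, and each takes any given value with probability at most $(2/3)^n$. Thus some two samples coincide with probability at most $m^2(2/3)^n$.

Set $\varepsilon_t=\|\widehat I_t-I_t\|_1$ if the samples are distinct, and $\varepsilon_t=2$ otherwise. For a suitable $n=2^{O(m)}$, Markov's inequality shows that

$$\sum_t\varepsilon_t\le\rho^2T\tag{3}$$

with probability at least $3/4$. Fix a graph satisfying (3).

**The regret of an arbitrary learner.** Fix a learner over $Y$. Let $y_{t,j}\in Y$ be its expected action in round $t$ under the $j$-th null sequence, and let $y_j=\frac1T\sum_ty_{t,j}$. Under that sequence, $g_t$ is independent of the action in round $t$. By Jensen's inequality, the expected regret averaged over $j$ is at least $\rho T\,L_0(y)$, where

$$L_0(y)=\frac1{3N}\sum_j\big(h_Y(W_j)-\langle y_j,W_j\rangle\big).$$

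Under the planted sequence, $\mathbb E\sum_tg_t=T\,\mathbb E_\mu\psi=0$, so the expected benchmark is nonnegative. Given $\omega$, the gain $g_t$ is independent of the observations of round $t$ and has mean $\psi(\tau_t(\omega))$. For a round with distinct samples, we may therefore compute the expected payoff under $I_t$, with error at most $C\varepsilon_t$. The labels contribute as follows.

- The label $\star$ contributes zero, since $\psi(\star)=0$.
- The labels $(0,\varphi)$ and $(1,\varphi)$ have equal probabilities and opposite values of $\psi$. Given either one, the index $j$ of each center has probability proportional to $B_{\rho U_j}(\varphi)$. The observations thus have the same law, and the two contributions cancel.
- Given the label $j$, every center equals $(1,j)$. The observations have the same law as under the $j$-th null sequence, so the expected action is $y_{t,j}$.

The expected payoff of round $t$ is therefore at most

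$$\frac{\rho}{6N}\sum_j\langle y_{t,j},2W_j+F_j\rangle+C\varepsilon_t .$$

This bound also holds when the samples are not distinct, because then $\varepsilon_t=2$ and all terms are bounded. By (3), the expected regret on the planted sequence is at least $\rho T\,L_1(y)-C\rho^2T$, where

$$L_1(y)=-\frac1{6N}\sum_j\langle y_j,2W_j+F_j\rangle .$$

We always have $L_0\ge0$. If $L_0(y)=0$, every $y_j$ is a best response to $W_j$, and Lemma 4.6(b) gives $L_1(y)>0$. Hence the continuous function $\max(L_0,L_1)$ has a positive minimum $c$ on the compact set $Y^N$. This minimum does not depend on $\rho$ or $n$. Every learner thus has worst-case regret at least $(c\rho-C\rho^2)T$. ∎

### B.4 Proof of Theorem 4.2

Take $n$ from Lemma B.2. With probability at least $1/2$, the graph satisfies the conclusions of both Lemma B.1 and Lemma B.2. For large $q$, we have $c\rho-C\rho^2\ge c\rho/2$, which proves the theorem. The horizon satisfies $\log\log T=O(q^{10})$. ∎

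## C Proofs of Corollaries 4.3–4.5

**Proof of Corollary 4.3.** The bounded case is Theorem 4.1. The lower bound is Theorem 4.2 with $q=\lfloor m^{1/10}\rfloor$.

For the upper bound, consider the decision set $[-1,1]$, and put $\epsilon=1/(2\sqrt m)$. Draw a uniform sign $\sigma$, followed by i.i.d. gains in $\{\pm1\}$ with mean $\sigma\epsilon$. The relative entropy between the two laws of a single gain is $\epsilon\log\frac{1+\epsilon}{1-\epsilon}\le3\epsilon^2$. By Pinsker's inequality, the two laws of the observations of any round have total variation distance at most $\sqrt{3/8}<2/3$.

Each round therefore earns at most $2\epsilon/3$ in expectation, while the expected benchmark is at least $\epsilon T$. Hence $R_{[-1,1]}(G)\ge T/(6\sqrt m)$. Since $[-1,1]\preceq X$, Theorem 4.1 gives $R_X(G)\ge cT/\sqrt m$. Finally, $R_Y(G)\le CT$. ∎

**Proof of Corollary 4.4.** For $s\ge1$, let $\mathcal A_s$ be the class of decision sets $M$ such that $-M$ is contained in a translate of $sM$. This class is closed under translations, linear images, Minkowski sums and Hausdorff limits.

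We have $s\Delta_k+v=\{x:\ x\ge v,\ \sum_ix_i=s+\sum_iv_i\}$. This set contains $-\Delta_k$ exactly when every $v_i\le-1$ and $s+\sum_iv_i=-1$. Such a vector $v$ exists exactly when $s\ge k-1$. Thus all faces of $\Delta_K$ belong to $\mathcal A_{K-1}$, and so does every set generated by $\Delta_K$. The simplex $\Delta_{K+1}$ does not. Apply Theorem 4.2. ∎

**Proof of Corollary 4.5.** The segment $\Delta_2$ is an affine image of $Y$, so the first claim follows from Lemma A.1(a) and (b). The second claim is Theorems 4.1 and 4.2 with $X=\Delta_2$. ∎

## D Proof of Lemma 4.6

### D.1 Auxiliary results

**Lemma D.1.** *If $Y\not\preceq X$, there are vectors $u_1,\dots,u_r\in\mathbb R^{d'}$ and signs $s_1,\dots,s_r$ such that*

$$\sum_is_iu_i=0,\qquad \sum_is_ih_Y(u_i)<0,\qquad \sum_is_ih_M(u_i)\ge0\ \text{ for all } M\preceq X \text{ in } \mathbb R^{d'}.$$

*Proof.* Restrict support functions to the unit sphere. Minkowski addition becomes addition, and Hausdorff distance becomes uniform distance. The functions $h_M$ with $M\preceq X$ thus form a closed convex cone that omits $h_Y$. By the Hahn–Banach and Riesz theorems, some finite signed measure $\sigma=\sigma_+-\sigma_-$ satisfies $\int h_M\,d\sigma\ge0$ on this cone and $\int h_Y\,d\sigma<0$.

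Partition the sphere into finitely many Borel cells of diameter at most $\theta$. Let $\bar u$ denote a fixed representative of the cell containing $u$. Every support function $h$ is sublinear, so

$$h(u)\le h(\bar u)+h(u-\bar u),\qquad -h(u)\le-h(\bar u)+h(\bar u-u),$$

and $h(v)\le\sum_k\big(v_k^+h(e_k)+v_k^-h(-e_k)\big)$. Integrate the first inequality against $\sigma_+$ and the second against $\sigma_-$. This gives

$$\int h\,d\sigma\ \le\ \ell(h):=\int h(\bar u)\,d\sigma(u)+\sum_k\big(\alpha_kh(e_k)+\alpha'_kh(-e_k)\big),$$

where the coefficients $\alpha_k,\alpha'_k$ are $O(\theta)$ and do not depend on $h$.

The functional $\ell$ is a finite combination of evaluations and is nonnegative on the cone. For small $\theta$, it is negative at $h_Y$. By homogeneity, we can absorb the absolute values of its coefficients into the evaluation points, which gives the $u_i$ and $s_i$. Every single point is generated by $X$. Taking $M=\{v\}$ and $M=\{-v\}$ for all $v$ gives $\sum_is_iu_i=0$. ∎

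**Lemma D.2.** *There is a constant $\lambda$, depending only on $X$, with the following property. Let $V$ be a nonempty set of vertices of $X$, and let $\Phi$ be the smallest face containing $V$. Every affine function $\gamma$ that is nonnegative on $X$ satisfies $\max_\Phi\gamma\le\lambda\max_V\gamma$.*

*Proof.* Any face containing the barycenter $\bar x$ of $V$ contains $V$, so $\bar x$ lies in the relative interior of $\Phi$. Hence there is $\eta>0$ with $\bar x+\eta(\bar x-x)\in\Phi$ for all $x\in\Phi$. Nonnegativity of $\gamma$ at this point gives $\gamma(x)\le(1+1/\eta)\gamma(\bar x)$. There are finitely many sets $V$, so one constant serves for all. ∎

### D.2 Proof of Lemma 4.6

Take $u_i,s_i$ from Lemma D.1 and $\lambda$ from Lemma D.2. Set $\Lambda=r\lambda$, and let $\theta\in(0,1)$ be small. For each $i\in[r]$, include the three pairs $(W,F)$ given by

$$\big(u_i,\ (s_i+\Lambda)u_i\big),\qquad \big(\theta u_i,\ -\Lambda(1-\theta)u_i\big),\qquad \big(0,\ -\Lambda\theta u_i\big).$$

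The vectors $F$ sum to $\sum_is_iu_i=0$. Add one more pair, with $F=0$, so that the vectors $W$ also sum to zero.

**Part (a).** Let $x_i,x'_i,x''_i$ be vertices that are best responses to $a+Au_i$, $a+\theta Au_i$ and $a$, respectively. Put $\gamma(x)=h_X(a)-\langle x,a\rangle$. Then $\gamma\ge0$ on $X$, and $\gamma(x''_i)=0$. The optimality of $x_i$ and of $x'_i$ gives

$$\langle x_i-x'_i,Au_i\rangle\ge\gamma(x_i)-\gamma(x'_i),\qquad \theta\langle x'_i-x''_i,Au_i\rangle\ge\gamma(x'_i).$$

Write $\delta=\sum_i\gamma(x_i)$. The sum in (a) equals

$$\sum_is_i\langle x_i,Au_i\rangle+\Lambda\sum_i\Big(\langle x_i-x'_i,Au_i\rangle+\theta\langle x'_i-x''_i,Au_i\rangle\Big),$$

and is therefore at least

$$\sum_is_i\langle x_i,Au_i\rangle+\Lambda\delta.\tag{4}$$

Let $\Phi$ be the smallest face containing $x_1,\dots,x_r$. By Lemma D.2, $\gamma\le\lambda\delta$ on $\Phi$. For $x\in\Phi$, the optimality of $x_i$ gives $\langle x_i,Au_i\rangle\ge\langle x,Au_i\rangle-\gamma(x)$. Hence

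$$h_\Phi(Au_i)-\lambda\delta\ \le\ \langle x_i,Au_i\rangle\ \le\ h_\Phi(Au_i).$$

Now $h_\Phi(Au)=h_{A^\top\Phi}(u)$ and $A^\top\Phi\preceq X$. Lemma D.1 gives $\sum_is_i\langle x_i,Au_i\rangle\ge-r\lambda\delta=-\Lambda\delta$. Thus (4) is nonnegative.

**Part (b).** A best response $y\in Y$ to $u_i$ or to $\theta u_i$ satisfies $\langle y,u_i\rangle=h_Y(u_i)$. For every choice of best responses, it follows that

$$\sum_j\langle y_j,F_j\rangle\le\sum_is_ih_Y(u_i)+\Lambda\theta\sum_i\big(h_Y(u_i)+h_Y(-u_i)\big).$$

Since $\Lambda$ does not depend on $\theta$, we can fix $\theta$ so that the right side is negative. The sum $\sum_j\langle y_j,2W_j\rangle=2\sum_jh_Y(W_j)$ is then a fixed number. Multiplying all $F_j$ by a sufficiently large positive constant yields (b) and preserves (a). ∎

## E Proof of Lemma 4.7

### E.1 Auxiliary results

Let $H=Q-P$. Let $H_\omega$ be the tensor product with $H$ in coordinate $\omega$ and $P$ in the other $n-1$ coordinates.

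**Lemma E.1.** *As operators from $L^2(\mu^n)$ to $L^2(\pi^n)$,*

$$\Big\|Q^{\otimes n}-P^{\otimes n}-\sum_{\omega=1}^nH_\omega\Big\|\le C\rho^2 .$$

*Proof.* The entries of $H$ are $O(\rho)$, and $\mu,\pi$ are positive and independent of $\rho$. Hence $\|H\|\le C\rho$.

For $s\in[0,1]$, the kernel $P_s=P+sH$ fixes constant functions and sends $\pi$ to $\mu$. It therefore maps mean-zero functions to mean-zero functions. Call this restriction $P^0_s$.

Every row of $P_s$ gives the label $\star$ probability at least $1/3$. Write $P_s=\frac13\delta_\star+\frac23P'$, where the kernel $P'$ sends $\pi$ to a distribution $\mu'\le\frac32\mu$. For a mean-zero function $f$,

$$\|P_sf\|^2=\tfrac49\operatorname{Var}_\pi(P'f)\le\tfrac49\,\mathbb E_{\mu'}f^2\le\tfrac23\|f\|^2 .$$

Thus $\|P^0_s\|\le\sqrt{2/3}$.

Split the function space in each coordinate into constants and mean-zero functions. In the resulting orthogonal decomposition, which does not depend on $s$, the operator $P_s^{\otimes n}$ is block diagonal. Its block for a set of $k$ coordinates is $(P_s^0)^{\otimes k}$. Hence

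$$\Big\|\frac{d^2}{ds^2}P_s^{\otimes n}\Big\|\le\sup_{k\ge2}\,k(k-1)\Big(\frac23\Big)^{(k-2)/2}\|H\|^2\le C\rho^2 .$$

The first derivative at $s=0$ is $\sum_\omega H_\omega$, and Taylor's theorem gives the claim. ∎

### E.2 Proof of Lemma 4.7

Put $w=P^{\otimes n}f$. Since $\beta$ is bounded and $\|f\|\le\sqrt d$, Lemma E.1 and Cauchy–Schwarz give

$$\mathbb E\langle\beta(w),Q^{\otimes n}f\rangle\ \ge\ \mathbb E\langle\beta(w),w\rangle+\sum_{\omega=1}^n\mathbb E\langle\beta(w),H_\omega f\rangle-C\rho^2.\tag{5}$$

For every $\zeta$, we have $\langle\mathrm{br}(w+\rho^2\zeta),w\rangle\ge h_X(w)-C\rho^2\|\zeta\|$. Also, $\mathbb E_{\pi^n}w=\mathbb E_{\mu^n}f$. By Jensen's inequality, the first term on the right of (5) is at least $h_X(\mathbb E_{\mu^n}f)-C\rho^2$.

It remains to show that each term of the sum is nonnegative. Fix $\omega$ and all coordinates of $z$ other than $z_\omega$. Applying $P$ in those coordinates turns $f$ into a function $\tilde f:\Xi\to\mathbb R^d$. With $\varphi$ uniform on $\{\pm1\}^{d'}$, set

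$$a=\tfrac23\tilde f(\star)+\tfrac13\,\mathbb E_\varphi\tilde f(0,\varphi),\qquad A=\tfrac\rho3\,\mathbb E_\varphi\big[\tilde f(0,\varphi)\,\varphi^\top\big].$$

If $z_\omega=(1,j)$, then $H_\omega f(z)=0$. If $z_\omega=(0,j)$, then

$$w(z)=a+AW_j,\qquad H_\omega f(z)=AF_j .$$

The average over $z_\omega$ of $\langle\beta(w),H_\omega f\rangle$ is therefore

$$\frac1{2N}\,\mathbb E_\zeta\sum_j\big\langle\mathrm{br}(a+\rho^2\zeta+AW_j),\,AF_j\big\rangle .$$

This is nonnegative by Lemma 4.6(a), applied for each $\zeta$ with $a+\rho^2\zeta$ in place of $a$. ∎
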